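# SWITCHING OF CONSTRAINTS IN CONTINUOUS PENALTY FUNCTION METHODS

Claude

*Autonomous unpublished manuscript*

## Introduction

A system of linear equations and inequalities can be solved by following the gradient flow of the sum of its squared violations. This method goes back to Polyak [2]. It appears as system (28) in Evtushenko [1], among penalty methods that replace a sequence of minimizations by one differential equation. As long as the set of violated inequalities stays the same, this equation is linear and can be integrated in closed form. We ask how many linear problems the single equation contains, that is, how many times the set of violated inequalities can change.

The closest earlier results are of three kinds.

1) For Lipschitz piecewise affine systems, the number of switchings on a finite time interval is finite, and it is bounded uniformly under suitable conditions on the data [3, 4, 5]. A related projected flow is treated in [6]. We know of no sharp estimate of this number.

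2) On an infinite time interval a piecewise linear system can switch infinitely often [7]. For gradient systems, a non-oscillation theorem was obtained recently in [8]. We therefore do not claim as new the mere finiteness of the number of switchings along one trajectory.

3) Exponentially long trajectories are known for symmetric neural networks [9] and for the gravitational method of linear programming [10]. In these examples the number of nonlinear elements grows with the dimension.

Let there be $n$ variables and $c$ inequalities, and let the constraint matrix have norm at most one. There are only $2^c$ possible sets of violated inequalities. Nevertheless we prove that, for fixed $c$, the largest number of switchings in unit time has exact order $n^c$. Theorem 1 gives the upper estimate $400(8n+9)^c$, and applies also to systems that are not of gradient type. Theorem 2 gives, for $n>2c$, the lower estimate $2\lfloor (n-1)/2c\rfloor^c$ with constraint rows arbitrarily close to orthonormal. With exactly orthonormal rows there are no switchings at all. Theorem 3 gives an explicit estimate on the infinite time interval. It depends on the constraint matrix, but not on the right-hand sides or the starting point.

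## Statement of Problem and Some Definitions

We seek a point $x$ of Euclidean space $E_n$ such that

$$g(x)=Bx-d=0,\qquad h(x)=Ax-b\le 0 . \tag{1}$$

The matrix $B$ has $e\ge0$ rows, and $A$ has $c\ge1$ rows $a_1,\dots,a_c$. The matrix formed by all these rows is denoted by $M$. System (1) need not be consistent. Norms are Euclidean for vectors and spectral for matrices, and $h_+$ has coordinates $\max[0,h^i]$.

The penalty function $P=(\|g\|^2+\|h_+\|^2)/2$ gives the method

$$\dot x=-P_x=-B^Tg(x)-A^Th_+(x). \tag{2}$$

This is a particular case of the system

$$\dot x=Lx+q+Kh_+(x) \tag{3}$$

with arbitrary real matrices $L,K$ and vector $q$. The right-hand side is Lipschitz, so solutions are unique and exist for all $t$. Let $\omega$ be a positive number such that $\omega\ge\|L\|+\|K\|\,\|A\|$. For (2) with $M\neq0$ we may take $\omega=2\|M\|^2$.

**Definition:** A continuous function *keeps its sign* on an interval if it is nonnegative throughout or nonpositive throughout. It *changes sign at least $k$ times* if it takes nonzero values of alternating signs at $k+1$ successive points.

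**Definition:** An *arc* of a solution of (3) is a time interval on which every $h^i(x(t))$ keeps its sign. The least number of arcs covering an interval $I$ is denoted by $N(I)$. The number of switchings on $I$ is $N(I)-1$.

Let $F$ and $Z$ be disjoint subsets of $\{1,\dots,c\}$. As subscripts they select rows of $A,b,h$ and columns of $K$. Suppose that on some interval $h^i\ge0$ for $i\in F$ and $h^i\le0$ for $i\notin F\cup Z$. On that interval (3) takes the form

$$\dot x=\tilde Lx+\tilde q+K_Z\,y_+,\qquad y=h_Z(x), \tag{4}$$

where $\tilde L=L+K_FA_F$ and $\tilde q=q-K_Fb_F$. Note that $\|\tilde L\|\le\omega$ and $\|K_Z\|\,\|A_Z\|\le\omega$.

**Definition:** A compact interval is *full* for a solution of (4) if every coordinate of $y$ takes both a positive and a negative value on it.

The following lemma reduces both upper estimates to counting full intervals.

**Lemma 1.** Let $0<T\le\infty$. Suppose that, for all $F$ and all nonempty $Z$, no solution of (4) has more than $m$ non-overlapping full intervals within a time interval of length at most $T$. Then $N(I)\le(2m+1)^c$ for every solution of (3) and every closed interval $I\subset[0,\infty)$ of length at most $T$.

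Consider a solution of (4) on such an interval $I$, with left end $t_0$. Until the right end is reached, let $t_{j+1}$ be the supremum of those $t\in I$, $t\ge t_j$, for which $[t_j,t]$ is not full. By continuity, some coordinate of $y$ keeps its sign between $t_j$ and $t_{j+1}$.

We have $t_{j+1}>t_j$. Otherwise every interval $[t_j,t]$ would be full and would contain a full interval $[t',t]$ with $t'>t_j$. Repeating this would give infinitely many non-overlapping full intervals. Further, the union of two adjacent pieces contains a full interval. Hence there are at most $2m+1$ pieces.

On each piece, remove from $Z$ an index whose coordinate keeps its sign, and add it to $F$ if that coordinate is nonnegative. The solution then satisfies a system (4) with a smaller set $Z$. Induction on the size of $Z$ proves the lemma.

## Upper Estimate on a Finite Time Interval

In this section complex vectors are regarded as real vectors of twice the dimension when angles are measured.

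**Definition:** The *rotation* $\Theta(u)$ of a continuous vector function $u$ on an interval is the supremum of the sums $\sum_j\angle(u(t_j),u(t_{j+1}))$ over finite increasing sequences with all $u(t_j)\ne0$. If $u\equiv0$, then $\Theta(u)=0$.

**Lemma 2.**

(i) If $u$ is continuously differentiable, then $\Theta(u)\le\Theta(\dot u)+\pi$.

(ii) If $W(t)$ is an absolutely continuous invertible matrix function with $\|W(t)\|\,\|W^{-1}(t)\|\le\kappa$, then

$$\Theta(Wu)\le\kappa\,\Theta(u)+\int\|\dot WW^{-1}\|\,dt .$$

(iii) The number of non-overlapping full intervals does not exceed $\Theta(y)$.

Part (i) is the vector Rolle theorem of Khovanskii and Yakovenko [11]. We give a proof that allows the functions to vanish. Let $\ell$ be uniformly distributed on the unit sphere. Two nonzero vectors at an angle $\varphi$ have scalar products of opposite signs with $\ell$ with probability $\varphi/\pi$. Apply this to an increasing sequence of finite sets whose union is dense in $\{t:u(t)\ne0\}$. By monotone convergence, $\Theta(u)/\pi$ is the mean number of sign changes of $(\ell,u(t))$. The same holds for $\dot u$. By the mean value theorem, $(\ell,\dot u)$ has at most one sign change fewer than $(\ell,u)$, and (i) follows.

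For (ii), note that the map $v\mapsto W(t)v/\|W(t)v\|$ of the unit sphere increases lengths by a factor of at most $\kappa$. For fixed $v$, the point $W(t)v/\|W(t)v\|$ moves with speed at most $\|\dot WW^{-1}\|$. The triangle inequality for angles gives

$$\angle\big(W(t)u(t),W(t')u(t')\big)\le\kappa\,\angle\big(u(t),u(t')\big)+\int_t^{t'}\|\dot WW^{-1}\|\,ds ,$$

and it remains to sum.

For (iii), choose in a full interval, for each coordinate of $y$, a time when it is positive and a time when it is negative. Let $v_0,v_1,\dots$ be the vectors $y/\|y\|$ at all these times, in order. Then $|v_0^i|\le\sum_j|v_{j+1}^i-v_j^i|$ for every $i$. By Minkowski's inequality,

$$1\le\sum_j\|v_{j+1}-v_j\|\le\sum_j\angle(v_j,v_{j+1}).$$

Thus each full interval contributes at least one to the rotation.

The function $y$ in (4) generally has only one continuous derivative, so (i) cannot be applied to it repeatedly. The next lemma avoids this difficulty by lowering the order of the system with a particular matrix solution. This is a matrix form of the device used by Pólya [12] for scalar equations.

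**Lemma 3.** Let $T\le1/100$. Let $z_0,\dots,z_{p-1}$ be absolutely continuous complex vector functions on $[0,T]$, and put $z_p=0$. Suppose that almost everywhere

$$\dot z_k=\lambda_kz_k+z_{k+1}+\Gamma_k(t)z_0,\qquad 0\le k<p, \tag{5}$$

where the $\lambda_k$ are complex numbers with $|\lambda_k|\le1$ and the $\Gamma_k$ are measurable matrix functions with $\|\Gamma_k\|\le1$. Then $\Theta(z_0)\le4p$.

Suppose that all $\|\Gamma_k\|\le\beta\le1$. Let square matrices $U_0,\dots,U_{p-1}$, with $U_p=0$, solve (5) with $U_0(0)=I$ and $U_k(0)=0$ for $k\ge1$. The matrices $V_k=\exp(-\lambda_0t)U_k$ satisfy

$$\dot V_k=(\lambda_k-\lambda_0)V_k+V_{k+1}+\Gamma_kV_0 .$$

Put $\Delta(t)=\max\{\|V_0-I\|,\|V_1\|,\dots,\|V_p\|\}$. Then $\Delta(t)\le\int_0^t(4\Delta+\beta)\,ds$, so $\Delta\le\beta/50$ by Gronwall's inequality. Consequently $U_0$ is invertible, and

$$\|U_0\|\,\|U_0^{-1}\|\le\kappa=1+\beta/24,\qquad \|U_kU_0^{-1}\|\le\beta/49\quad(k\ge1). \tag{6}$$

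Since $\dot U_0U_0^{-1}=\lambda_0I+U_1U_0^{-1}+\Gamma_0$, we also have

$$\|\dot U_0U_0^{-1}\|\le3,\qquad \|U_0^{-1}\dot U_0\|\le3\kappa .$$

Define $u=U_0^{-1}z_0$ and $\tilde z_k=z_k-U_ku$. On differentiating, the terms containing $\Gamma_k$ cancel:

$$\dot{\tilde z}_k=\lambda_k\tilde z_k+\tilde z_{k+1}-U_k\dot u .$$

Since $\tilde z_0=0$, the equation with $k=0$ says that $\dot u=U_0^{-1}\tilde z_1$. In particular, $u$ is continuously differentiable. The other equations become

$$\dot{\tilde z}_k=\lambda_k\tilde z_k+\tilde z_{k+1}-U_kU_0^{-1}\tilde z_1,\qquad 1\le k<p .$$

This is again a system of the form (5). It has $p-1$ equations and leading function $\tilde z_1$, and by (6) the number $\beta$ is replaced by $\beta/49$.

Apply Lemma 2(ii) to $z_0=U_0u$, then Lemma 2(i) to $u$, and then Lemma 2(ii) to $\dot u=U_0^{-1}\tilde z_1$. We obtain

$$\Theta(z_0)\le\kappa\big[\pi+\kappa\,\Theta(\tilde z_1)+0.03\kappa\big]+0.03\le\kappa^2\,\Theta(\tilde z_1)+3.4 .$$

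After $p$ such reductions the leading function is zero. The product of all the factors $\kappa^2$ is at most $\prod_{j\ge0}(1+49^{-j}/24)^2<1.09$. Hence $\Theta(z_0)\le1.09\cdot3.4\,p\le4p$.

**Theorem 1.** For every solution of (3) and every $T>0$,

$$N([0,T])\le\lceil200\,\omega T\rceil\,(8n+9)^c .$$

Change the unit of time so that $\omega=1/2$, and consider a solution of (4). Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\tilde L$, and put $\lambda_0=0$. Define

$$\Pi_0=I,\qquad \Pi_k=\prod_{j=1}^k(\tilde L-\lambda_jI).$$

Then $\|\Pi_k\|\le1$, and $\Pi_n=0$ by the Cayley–Hamilton theorem. Put

$$v=\tilde Lx+\tilde q,\qquad z_0=y,\qquad z_k=A_Z\Pi_{k-1}v\quad(1\le k\le n+1).$$

Write $y_+=D(t)y$, where $D(t)$ is diagonal with entries $0$ or $1$. We have $\dot y=A_Z(v+K_ZDy)$ and $\dot v=\tilde L(v+K_ZDy)$. Therefore (5) holds with $p=n+1$ and

$$\Gamma_0=A_ZK_ZD,\qquad \Gamma_k=A_Z\Pi_{k-1}\tilde LK_ZD\quad(1\le k\le n).$$

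All these matrices have norm at most one. Returning to the original time, we conclude from Lemmas 3 and 2(iii) that

$$\text{an interval of length at most } \tfrac1{200\omega}\text{ contains at most }4(n+1)\text{ non-overlapping full intervals.} \tag{7}$$

By Lemma 1, such an interval is covered by $(8n+9)^c$ arcs. This proves the theorem.

## Systems with Many Switchings

If the rows of $M$ are orthonormal, the residuals in (2) obey independent equations and none of them changes sign. We now show that the exponent $c$ in Theorem 1 is attained arbitrarily near this case.

**Theorem 2.** Let $c$ and $r$ be positive integers, $n\ge2rc+1$, $e=n-c$ and $\delta>0$. There exist a square matrix $M$ with unit rows and $\|MM^T-I\|\le\delta$, and a starting point, with the following property. Along the solution of (2) with $b=0$ and $d=0$, one of the functions $h^i(x(t))$ changes sign at least $2r^c$ times on $[0,\delta]$.

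For $n\ge7$, the same holds for a system of $n$ inequalities and no equations, with at least $2\cdot3^{\lfloor(n-1)/6\rfloor}$ sign changes.

We first work with *triangular systems*

$$\dot\xi^i=\sum_{j<i}W_{ij}\,\phi_j(\xi^j),\qquad 0\le t\le1, \tag{8}$$

where each $\phi_j(s)$ is either $s$ or $s_+$. Variables of the second type are called nonlinear. We always take $\xi^1\equiv1$ and $\phi_1(s)=s$. The system is built from levels, each of which multiplies the number of oscillations by $r$. Multiplication of oscillations by successive layers is familiar for neural networks [13]. Here every layer must also integrate its input, and we deal with this by using narrow pulses.

Introduce the lattices

$$\Lambda_k=k\sqrt2+r^{-k}\mathbb Z,\qquad k\ge0 .$$

They are pairwise disjoint. For $k\ge1$, the lattice $\Lambda_k$ has $r^k$ points in $(0,1)$ and contains neither $0$ nor $1$. Let $J_k(t)$ be the number of points of $\Lambda_k$ in $(0,t]$.

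We prove the following assertion by induction on $k$.

*There are systems (8) with $2rk+1$ variables, $k$ of them nonlinear, and linear combinations $\nu$ of the functions $\phi_j(\xi^j)$, such that $\int_0^t\nu$ is arbitrarily close to $J_k$ in $L^1[0,1]$. For $k\ge1$, the last variable is nonlinear and changes sign at least $2r^k$ times.*

For $k=0$ take $\nu=0$. Now let $k\ge1$, and put $\rho=r^{1-k}$. Let $s(t)\in[0,\rho)$ be the time elapsed since the last point of $\Lambda_{k-1}$. For every polynomial $f$,

$$f(s(t))=f(s(0))+\int_0^tf'(s(t'))\,dt'-[f(\rho)-f(0)]\,J_{k-1}(t). \tag{9}$$

The points of $\Lambda_k$ are exactly the times at which $s(t)$ takes one of $r$ distinct values $s_1,\dots,s_r\in(0,\rho)$. For small $\varepsilon>0$ define

$$f_\varepsilon(s)=-\prod_{i=1}^r\big[(s-s_i)^2-\varepsilon^2\vartheta_i^2\big],\qquad \vartheta_i=\prod_{j\ne i}|s_i-s_j|^{-2/3}.$$

This polynomial is positive on the $r$ disjoint intervals $|s-s_i|<\varepsilon\vartheta_i$ and negative outside their closures. Its integral over the $i$-th interval is

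$$\tfrac43\,\varepsilon^3\vartheta_i^3\prod_{j\ne i}(s_i-s_j)^2\,(1+o(1))=\tfrac43\,\varepsilon^3(1+o(1)).$$

Hence, as $\varepsilon\to0$,

$$\frac3{4\varepsilon^3}\int_0^t\big[f_\varepsilon(s(t'))\big]_+\,dt'\;\to\;J_k(t)\quad\text{in }L^1[0,1]. \tag{10}$$

Fix $\varepsilon$, and take a system and a function $\nu$ from the preceding level. Write $u_0\equiv1$. Adjoin linear variables $u_1,\dots,u_{2r-1}$ and one nonlinear variable $y$, governed by

$$\dot u_j=ju_{j-1}-\rho^j\nu,\qquad \dot y=\sum_{j=0}^{2r-1}\alpha_ju_j-[f_\varepsilon(\rho)-f_\varepsilon(0)]\,\nu .$$

Here $f_\varepsilon'(s)=\sum_j\alpha_js^j$, and the initial values are $u_j(0)=s(0)^j$ and $y(0)=f_\varepsilon(s(0))$. The enlarged system is triangular.

Now let $\int_0^t\nu$ tend to $J_{k-1}$ in $L^1$. Comparison with (9) shows successively that $u_j\to s^j$ for each $j$, and then that $y\to f_\varepsilon(s)$, all in $L^1$. Therefore $\int_0^ty_+$ tends uniformly to the integral in (10). Choosing first $\varepsilon$ and then the preceding level, we can make the integral of $3y_+/(4\varepsilon^3)$ as close to $J_k$ as we wish.

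The function $f_\varepsilon(s(t))$ is alternately negative and positive on $2r^k+1$ successive open subintervals of $(0,1)$. A continuous function sufficiently close to it in $L^1$ takes the same sign somewhere in each of them. Thus $y$ changes sign at least $2r^k$ times, and the induction is complete.

Take $k=c$, and add constant linear variables until there are $n$ variables. It remains to realize (8) approximately by method (2). For small $\eta>0$ define a symmetric matrix $G$ by

$$G_{ii}=1,\qquad G_{ij}=G_{ji}=-\eta^{2(i-j)-1}W_{ij}\quad(j<i).$$

Then $G\to I$ as $\eta\to0$. Put $M=G^{1/2}$. Assign its $i$-th row to $A$ if $\xi^i$ is nonlinear, and to $B$ otherwise. The rows have unit length, and $MM^T=G$.

Along (2), the residual $R=Mx$ satisfies $\dot R^i=-\sum_jG_{ij}\phi_j(R^j)$. Its initial value can be prescribed arbitrarily, since $M$ is invertible. The substitution $R^i(t)=\eta^{2i}\xi^i(t/\eta)$ gives

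$$\dot\xi^i=\sum_{j<i}W_{ij}\phi_j(\xi^j)-\eta\,\phi_i(\xi^i)+\sum_{j>i}\eta^{4(j-i)}W_{ji}\phi_j(\xi^j).$$

With the initial values of (8), the solution of this system tends to that of (8) uniformly on $[0,1]$ as $\eta\to0$. The $2r^c$ sign changes therefore persist for small $\eta$. In the original time they occur on $[0,\eta]$. This proves the first statement.

For the second statement, take $r=3$ and $\lfloor(n-1)/6\rfloor$ levels. Add to every linear variable other than $\xi^1$ a constant that makes it positive on $[0,1]$, and compensate by changing the coefficients of $\xi^1\equiv1$. Now all the $\phi_j(s)$ may be replaced by $s_+$ without changing the solution. The same realization then uses only inequalities, and the theorem is proved.

Dividing $M$ by its norm only changes the unit of time. Thus, for $n>2c$, the largest value of $N([0,1])$ over all systems (2) with $\|M\|\le1$ and all starting points satisfies

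$$2\Big\lfloor\frac{n-1}{2c}\Big\rfloor^c<\max N([0,1])\le400\,(8n+9)^c. \tag{11}$$

For example, with two inequalities there are four possible sets of violated constraints, and the largest number of passages between them has order $n^2$.

## Estimate on the Infinite Time Interval

We now use the gradient structure of (2). Choose the unit of time so that $\|M\|\le1$. For $\sigma\subset\{1,\dots,c\}$ put

$$H_\sigma=B^TB+A_\sigma^TA_\sigma .$$

Let $\Sigma\subset[0,1]$ consist of zero and the eigenvalues of all the $H_\sigma$. Choose $\gamma\in(0,1]$ so that:

(a) distinct points of $\Sigma$ are at least $\gamma$ apart;

(b) for all $\sigma$, all $Z$ and every eigenvalue $\lambda$ of $H_\sigma$, the nonzero eigenvalues of $(H_\sigma-\lambda I)^2+A_Z^TA_Z$ are at least $\gamma^2$.

These conditions involve finitely many positive numbers. Hence such a $\gamma$ exists for every $M$.

**Theorem 3.** Let $\|M\|\le1$, and let $\gamma$ satisfy (a) and (b). For all $b$, $d$ and all starting points, the solution of (2) satisfies

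$$N([0,\infty))\le\big(2\cdot10^5\,n\,\gamma^{-2}\big)^c .$$

For a nonzero integer matrix $M$ of any norm, the estimate holds with $\gamma^{-2}$ replaced by $(2\|M\|^4)^{n^2}$.

By Lemma 1 it is enough to count the full intervals of a solution on $[0,\infty)$ of a system (4) obtained from (2). Put $Q=H_F$. Below, $\sigma$ always satisfies $F\subset\sigma\subset F\cup Z$.

Let $Y$ be the span of those eigenvectors of $Q$ that lie in the kernel of $A_Z$. On $Y$ every $H_\sigma$ equals $Q$. Hence the orthogonal projector $\Pi$ onto $Y^\perp$ commutes with every $H_\sigma$.

We first establish exponential decay. With $\sigma=F\cup\{i\in Z:y^i(t)>0\}$, the vector $\dot x$ lies in the range of $H_\sigma$, and $\ddot x=-H_\sigma\dot x$ almost everywhere. The same is true of $\Pi\dot x$. By (a), the norms of both vectors decrease exponentially at rate at least $\gamma$. Thus $x(t)$ tends to an equilibrium $\bar x$. Put

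$$z=\Pi(x-\bar x),\qquad \bar y=h_Z(\bar x),\qquad \beta=\|\bar y\|.$$

Then $y=A_Zz+\bar y$, and

$$\dot z=-Qz-A_Z^T\big[(A_Zz+\bar y)_+-\bar y_+\big]. \tag{12}$$

The bracket equals $DA_Zz$ for some diagonal $D$ with entries in $[0,1]$. Hence $\|\dot z\|\le\|z\|$, and for $t\ge s$,

$$\|z(t)\|\le\int_t^\infty\|\dot z\|\,dt'\le\gamma^{-1}\exp[-\gamma(t-s)]\,\|z(s)\|. \tag{13}$$

If $z$ vanishes at some time, it vanishes identically and there are no full intervals. We exclude this case.

We next divide the time axis into three parts. If $\beta>0$, let $t_1\ge0$ be the first time at which $\|z\|\le4\beta/\gamma^2$, and put

$$t_2=t_1+3/\gamma^2,\qquad \varepsilon(t)=\tfrac\gamma4\exp[-\gamma(t_1-t)].$$

If $\beta=0$, put $t_1=t_2=\infty$ and $\varepsilon\equiv0$. By (13),

$$\beta/\|z(t)\|\le\varepsilon(t)\le\gamma/4\qquad\text{for }0\le t<t_1 . \tag{14}$$

When $\beta>0$, there is no full interval in $[t_2,\infty)$. Indeed, if every $y^i$ vanished somewhere there, then $|\bar y^i|\le\int_{t_2}^\infty|a_i\dot z|\,dt$ for every $i\in Z$. Minkowski's inequality and (13) would give the contradiction

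$$\beta\le4\gamma^{-3}\exp(-3/\gamma)\,\beta<\beta .$$

On $[0,t_1)$ we estimate the length of the curve $u=z/\|z\|$ by a Łojasiewicz-type argument for the Rayleigh quotient. Let $H=H_\sigma$ with $\sigma=F\cup\{i\in Z:a_iu>0\}$, and define

$$\mu=(u,Hu),\qquad w=(H-\mu I)u,\qquad \Omega=\big(\|w\|^2+\varepsilon^2\big)^{1/2}.$$

The bracket in (12) differs from $(A_Zz)_+$ by at most $\beta$ in norm. So (14) gives $\|\dot u+w\|\le\varepsilon$, and in particular $\|\dot u\|\le\sqrt2\,\Omega$.

The function $\mu=(u,Qu)+\|(A_Zu)_+\|^2$ is continuously differentiable, and

$$\dot\mu=2(w,\dot u)\le-\|w\|^2+\varepsilon^2 .$$

Since $\dot\varepsilon=\gamma\varepsilon$, the function $\psi=\mu-\varepsilon^2/\gamma$ satisfies $\dot\psi\le-\Omega^2$. Its values lie in $[-\gamma/16,\max\Sigma]$.

If $\mu$ lies between neighbouring points $\lambda<\lambda'$ of $\Sigma$, then $(H-\lambda I)(H-\lambda'I)$ is positive semidefinite. This gives Temple's inequality $\|w\|^2\ge(\mu-\lambda)(\lambda'-\mu)$. By (a), it follows that $\operatorname{dist}(\mu,\Sigma)\le2\|w\|^2/\gamma$, and therefore

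$$\operatorname{dist}(\psi,\Sigma)\le2\Omega^2/\gamma .$$

Where $\psi\notin\Sigma$, we obtain $\Omega\le-\dot\psi\,[\gamma\operatorname{dist}(\psi,\Sigma)/2]^{-1/2}$. At almost every time with $\psi\in\Sigma$, we have $\dot\psi=0$ and hence $\Omega=0$. Over a gap of $\Sigma$ of length $l\ge\gamma$, the integral of $\operatorname{dist}(\cdot,\Sigma)^{-1/2}$ is $2\sqrt{2l}\le2l\sqrt{2/\gamma}$. The lengths of the gaps sum to at most one. Consequently

$$\int_0^{t_1}\Omega\,dt\le\sqrt{2/\gamma}\,\Big(2\sqrt{\gamma/16}+2\sqrt{2/\gamma}\Big)\le5/\gamma . \tag{15}$$

Call a full interval *long* if its length exceeds $1/400$. We show that every long interval $J\subset[0,t_1)$ satisfies

$$\int_J\Omega\,dt\ge\gamma/1600 . \tag{16}$$

This is clear if $\|w\|>\gamma/4$ throughout $J$. Otherwise take $t\in J$ with $\|w(t)\|\le\gamma/4$, and let $\lambda$ be the eigenvalue of $H$ nearest to $\mu$ at that time. Then $|\mu-\lambda|\le\|w\|$, so $\|(H-\lambda I)u\|\le\gamma/2$. The kernel of $(H-\lambda I)^2+A_Z^TA_Z$ lies in $Y$, and $u\perp Y$. Hence (b) gives

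$$\|A_Zu(t)\|\ge\tfrac{\sqrt3}2\,\gamma .$$

On the other hand, each $y^i$ vanishes at some time $\theta_i\in J$, so that $a_iu(\theta_i)=-\bar y^i/\|z(\theta_i)\|$. By (14), the vector with these coordinates has norm at most $\gamma/4$. Since $|a_iu(t)-a_iu(\theta_i)|\le\int_J|a_i\dot u|\,dt'$, Minkowski's inequality yields

$$\tfrac{\sqrt3}2\,\gamma\le\tfrac\gamma4+\int_J\|\dot u\|\,dt'\le\tfrac\gamma4+\sqrt2\int_J\Omega\,dt' .$$

This proves (16).

Consider any family of non-overlapping long intervals. By (15) and (16), at most $8000/\gamma^2$ of them lie in $[0,t_1)$. At most $1200/\gamma^2$ lie in $[t_1,t_2]$, and at most four contain $t_1$ or $t_2$. By (7) with $\omega=2$, any $4n+5$ successive non-overlapping full intervals span a long interval. So the number of non-overlapping full intervals is less than

$$(4n+5)\big(9200/\gamma^2+5\big)\le9\cdot10^4\,n/\gamma^2 .$$

Lemma 1 now gives the first estimate.

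Finally, let $M$ be a nonzero integer matrix, and put $S=\|M\|^2\ge1$. The product of the nonzero eigenvalues of a nonzero symmetric integer matrix is a nonzero integer. If the matrix has order $k$ and norm at most $S'\ge1$, each nonzero eigenvalue therefore has modulus at least $(S')^{1-k}$. Apply this to the matrices

$$H_\sigma\otimes I,\qquad H_\sigma\otimes I-I\otimes H_{\sigma'},\qquad (H_\sigma\otimes I-I\otimes H_\sigma)^2+A_Z^TA_Z\otimes I ,$$

where now $\sigma,\sigma',Z$ are arbitrary. They have order $n^2$ and norms at most $S$, $S$ and $2S^2$. Their eigenvalues include all the differences in (a) and all the eigenvalues in (b).

Replacing $M$ by $M/\sqrt S$ divides the differences in (a) by $S$. It replaces each matrix in (b) by one that has the same kernel and is at least $S^{-2}$ times the original. Hence (a) and (b) hold for $M/\sqrt S$ with $\gamma^2=(2S^2)^{-n^2}$. The proof is complete.

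## Remarks on Linear Programming and Newton's Method

Consider minimizing $C^Tx$ subject to (1) by the penalty flow $\dot x=-C-\tau P_x$ with a fixed coefficient $\tau>0$. Methods (31) and (32) of [1] are of this type when their coefficients are held constant. The flow has the form (3), so Theorem 1 applies with $\omega=2\tau\|M\|^2$.

The examples of Theorem 2 also carry over. Take $C=-\sum_ia_i^T$, so that $x=0$ is the unique solution of the linear program, and multiply the starting point by a large number. By homogeneity, this is equivalent to making $C$ small, and the sign changes persist. Thus, for fixed $c$, the order $n^c$ is also exact for linear programming on time intervals of length $1/(\tau\|M\|^2)$.

Newton's method, proposed in [1] as an alternative to (2), behaves differently. Suppose that $B$ has rank $n$, and define the Newton path by $P_x(x(t))=\exp(-t)P_x(x(0))$. The map $P_x$ is a bijection and is affine on each polyhedron where the weak signs of the $h^i$ are fixed. The image of such a polyhedron is convex, so the path meets it during a single time interval. This property is classical for piecewise linear equations [14]. The Newton path therefore has at most $2^c$ arcs, whatever the dimension. For the gradient method, the lower estimate in (11) remains valid under this rank assumption, since we may append to $B$ a small multiple of the identity matrix.

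Two questions are left open. The two sides of (11) agree only up to a factor depending on $c$. For $n$ inequalities in $n$ variables, our results place the number of switchings in unit time between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. Also, we do not know whether the estimate of Theorem 3 can be made to depend on $n$ and $c$ alone.
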